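# Minimax Estimation of the Captured Energy in Multifidelity Proper Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately multifidelity snapshots reveal the energy captured by the best $r$-dimensional space, that is, the sum of the $r$ largest eigenvalues of the high-fidelity second-moment operator. In proper orthogonal decomposition (POD), this sum is used to select the reduced dimension. Aretz and Willcox showed that multifidelity POD (MFPOD) estimates it with mean squared error at most $r\gamma/m_0$, where $m_0$ is the number of high-fidelity snapshots and $\gamma/m_0$ is the Hilbert–Schmidt variance of the MFPOD operator. We show that, for bounded models and sufficiently large $m_0$, the factor $r$ can be lowered to order $r/\log r$, and in the worst case no further. The improved estimator uses the same snapshots and a bound on the variance. In particular, suppose the high-fidelity states have norm at most one, the $\ell$-th of $L$ low-fidelity models has error at most $\varepsilon_\ell$, and the models are evaluated on nested i.i.d. samples of sizes $m_\ell$. If $m_0\ge r\log^3(er)$, the minimax mean squared error is of order

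$$
\frac{r}{\log (er)}\left(\frac{\varepsilon_1^2}{m_0}+\dots+\frac{\varepsilon_L^2}{m_{L-1}}+\frac1{m_L}\right),
$$

with constants depending only on $L$. The MFPOD eigenvalues miss this rate by at least the logarithmic factor for every fixed choice of weights. No spectral gap, rank bound, or bound on the state dimension is assumed.

## 1 Introduction

We study the limits of estimating POD eigenvalues from snapshots of several fidelities. The sum of the first $r$ eigenvalues measures how much energy a reduced space of dimension $r$ can retain. An overestimate suggests that $r$ modes suffice when they do not. Overestimation is the natural failure of empirical eigenvalues, because the leading empirical modes are fitted to the sampling noise as well as to the model.

The MFPOD method of Aretz and Willcox [2] reduces this noise with the control variates of multifidelity Monte Carlo [14]. Their Proposition 1 bounds the mean squared error (MSE) of the eigenvalue sum by $r$ times the variance of the MFPOD operator. Other multifidelity estimators of second moments [10, 13] are analyzed through the error of the whole matrix, and the single-fidelity bounds on eigenvalue sums in [5, 16] concern the empirical eigenvalues. These results leave open whether the factor $r$ is a property of the estimator or of the data.

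The closest results on that question concern nonsmooth functionals of vectors. For $L_1$ norms and distances, approximating the absolute value by a function that can be estimated without bias gains a logarithmic factor over the plug-in estimator, and moment matching gives lower bounds [6, 7, 12, 20]. Spectral counterparts treat linear images of vectors with independent entries [9], smooth trace functionals of Gaussian covariances [8], matrices observed in i.i.d. noise [17], and quantum states [3, 15]. They do not cover multifidelity samples. Such samples are indefinite operators, their noise can be arbitrarily small compared with their mean, and it can concentrate in directions unrelated to the eigenvectors of the mean. In addition, far more than $r$ eigenvalues may lie near the $r$-th one.

Our contribution is a pair of matching bounds for this setting. Theorem 1 replaces $r$ by a multiple of $r/\log(er)$ in the bound of [2], provided that $m_0\ge r$ and no single sample contributes too much to the variance. Theorem 2 shows that no estimator based on the MFPOD samples does better in the worst case. Proposition 1 shows that the factor $r$ is real for MFPOD with any fixed weights. For bounded models and $m_0\ge r\log^3(er)$, these results determine the minimax rate uniformly in the model errors and the sampling ratios.

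Several tools are borrowed. The lower bound places the moment-matching argument of [6, 12] inside a model hierarchy. The upper bound uses an operator version of the Poisson estimator of an exponential [4], related to the products of independent samples in [1, 9], and band-limited majorants in the tradition of Beurling and Selberg [19]. The main new step is a telescoping sum over compressions that remove the noisiest directions. Each compression is smoothed at its own resolution, and eigenvalue interlacing gives all smoothing errors the same sign.

Section 2 formulates the problem and Section 3 constructs the estimator. Section 4 states the results, Section 5 describes the example behind the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2 Captured energy in multifidelity POD

This section recalls the setting of [2] and defines the model class. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend only on $L$.

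### 2.1 MFPOD operator

Let $H$ be a real separable Hilbert space. We take $\dim H=\infty$, since a finite-dimensional state space can be embedded in $H$. The operator, Hilbert–Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$, and $\|\cdot\|_1$.

A high-fidelity model $u_0$ and low-fidelity models $u_1,\dots,u_L$ map a parameter $\theta\sim\mu$ to $H$, and $\mathbb E\|u_\ell\|_H^4<\infty$. As in [2, Theorem 1], the sample sizes are $m_\ell=q_\ell m_0$ with integers $1=q_0<\dots<q_L$. The data are i.i.d. parameters $\theta_1,\dots,\theta_{m_L}$ and the snapshots $u_\ell(\theta_i)$ for $i\le m_\ell$.

Fix weights $\alpha_1,\dots,\alpha_L\in\mathbb R$, and set $\alpha_0=1$, $\alpha_{L+1}=0$, $u_{L+1}=0$, $m_{-1}=0$. Define

$$
D_\ell=\alpha_\ell\, u_\ell\otimes u_\ell-\alpha_{\ell+1}\,u_{\ell+1}\otimes u_{\ell+1},\qquad
A_\ell=\sum_{j=\ell}^L \frac{D_j}{m_j},\qquad
I_\ell=\{m_{\ell-1}+1,\dots,m_\ell\}.
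$$

The MFPOD operator [2, eq. (14)] is then a sum of independent operators of rank at most $L+1$:

$$
\mathcal C_{\rm mf}=\sum_{\ell=0}^L\sum_{i\in I_\ell}A_\ell(\theta_i).
$$

Note that $|I_\ell|\ge m_0$. The mean of $\mathcal C_{\rm mf}$ is $\mathcal C=\mathbb E[u_0\otimes u_0]$, and its variance is

$$
\mathbb E\|\mathcal C_{\rm mf}-\mathcal C\|_{\rm HS}^2=\sum_{\ell=0}^L|I_\ell|\,\mathbb E\|A_\ell-\mathbb EA_\ell\|_{\rm HS}^2=\frac{\gamma}{m_0},\tag{1}
$$

where $\gamma$ does not depend on $m_0$.

### 2.2 Captured energy

Let $\lambda_1^*\ge\lambda_2^*\ge\dots\ge0$ be the eigenvalues of $\mathcal C$. Our target is $S_r^*=\sum_{j\le r}\lambda_j^*$. MFPOD estimates it by the sum $S_r^{\rm mf}$ of the $r$ largest eigenvalues of $\mathcal C_{\rm mf}$. By [2, Proposition 1] and its proof,

$$
|S_r^{\rm mf}-S_r^*|\le\sqrt r\,\|\mathcal C_{\rm mf}-\mathcal C\|_{\rm HS},\qquad
\mathbb E(S_r^{\rm mf}-S_r^*)^2\le\frac{r\gamma}{m_0}.\tag{2}
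$$

We will work with the elementary representation

$$
S_r^*=\min_{z\ge0}\big\{rz+\operatorname{tr}(\mathcal C-z)_+\big\},\tag{3}
$$

where $(\cdot)_+$ denotes the positive part. The minimum is attained at $z=\lambda_{r+1}^*$.

### 2.3 Model class

For $0<\varepsilon_1\le\dots\le\varepsilon_L\le\varepsilon_{L+1}:=1$, let $\mathcal M(\varepsilon)$ consist of all measurable model hierarchies on $[0,1]$, with $\mu$ uniform, such that

$$
\|u_0(\theta)\|_H\le1,\qquad \|u_\ell(\theta)-u_0(\theta)\|_H\le\varepsilon_\ell\qquad\text{for all }\theta\text{ and }1\le\ell\le L.
$$

Its noise level is

$$
\nu=\sum_{\ell=0}^L\frac{\varepsilon_{\ell+1}^2}{m_\ell}.
$$

With unit weights, $\|D_j\|_{\rm HS}\le(\|u_j\|_H+\|u_{j+1}\|_H)\|u_j-u_{j+1}\|_H\le8\varepsilon_{j+1}$. The Cauchy–Schwarz inequality and (1) then give

$$
\|A_\ell\|_{\rm HS}^2\le\frac{64(L+1)\nu}{m_\ell},\qquad \frac{\gamma}{m_0}\le64(L+1)^2\nu.\tag{4}
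$$

## 3 Bias-corrected estimator

We replace the positive part in (3) by band-limited functions, whose traces can be estimated without bias. The variance of these estimates grows exponentially as the resolution becomes finer, so the resolution must be matched to the noise in each direction.

### 3.1 Smoothed threshold

Fix a Schwartz probability density $\rho$ whose Fourier transform is supported in $[-1,1]$, and let $\kappa(y)=(1+|y|)^{-4}$. Then $|\rho*\mathbf 1_{(0,\infty)}-\mathbf 1_{(0,\infty)}|\lesssim\kappa$ and $\rho*\kappa\asymp\kappa$. For a sufficiently large absolute constant $K_0$, the function $\psi=\rho*(\mathbf 1_{(0,\infty)}+K_0\kappa)$ therefore satisfies

$$
0\le\psi(y)-\mathbf 1\{y>0\}\lesssim(1+|y|)^{-4}.\tag{5}
$$

Its derivative $\varphi=\psi'$ is integrable, and $\hat\varphi(t)=\int\varphi(y)e^{-\mathrm ity}dy$ vanishes outside $[-1,1]$.

For a resolution $h>0$ and a threshold $z\in\mathbb R$, set

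$$
g_{h,z}(x)=\int_0^x\psi\Big(\frac{y-z}{h}\Big)dy,\qquad a_{h,z}(t)=\frac{\hat\varphi(ht)\,e^{-\mathrm itz}}{2\pi}.
$$

Fourier inversion of $g_{h,z}''$, followed by two integrations, yields

$$
g_{h,z}(x)=g_{h,z}'(0)\,x-\int_{-1/h}^{1/h}a_{h,z}(t)\,\frac{e^{\mathrm itx}-1-\mathrm itx}{t^2}\,dt.\tag{6}
$$

### 3.2 Product estimator

Let $B$ be a self-adjoint trace-class operator, and let $\Lambda$ be a finite measure on a trace-norm bounded set of such operators. Let $(\tau_i,X_i)_{i=1}^p$, with $\tau_1<\dots<\tau_p$ in $[0,1]$, be a Poisson process with intensity $d\tau\otimes\Lambda$. Put

$$
M=B+\int X\,d\Lambda,\qquad \widehat M=B+\sum_{i=1}^pX_i.
$$

On the complexification of $H$, form the ordered product

$$
Y(t)=e^{\mathrm it\tau_1B}(I+\mathrm itX_1)\,e^{\mathrm it(\tau_2-\tau_1)B}\cdots(I+\mathrm itX_p)\,e^{\mathrm it(1-\tau_p)B},
$$

with $Y(t)=e^{\mathrm itB}$ if $p=0$. Its mean is $e^{\mathrm itM}$. In view of (6), we estimate $\operatorname{tr}g_{h,z}(M)$ by

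$$
\widehat G(h,z)=g_{h,z}'(0)\operatorname{tr}\widehat M-\operatorname{Re}\int_{-1/h}^{1/h}a_{h,z}(t)\,\frac{\operatorname{tr}\big(Y(t)-I-\mathrm it\widehat M\big)}{t^2}\,dt.\tag{7}
$$

The numerator vanishes to second order at $t=0$, so the integral exists. The following lemma is proved in Appendix A.

**Lemma 1.** *If $\int\|X\|_1^2\,d\Lambda\le1$ and $\|\int X^2d\Lambda\|\le w$, then for every $h>0$,*

$$
\Big(\mathbb E\sup_{z\in\mathbb R}\big|\widehat G(h,z)-\operatorname{tr}g_{h,z}(M)\big|^2\Big)^{1/2}\lesssim e^{w/h^2}.
$$

The bound does not involve the size of $B$ or $M$. This is what makes our results uniform as the low-fidelity errors tend to zero.

### 3.3 Algorithm

Lemma 1 permits a resolution of order $(w/\log r)^{1/2}$ at the cost of a small power of $r$ in the error. If the total variance is one, removing the $2^k-1$ noisiest directions lowers $w$ to order $2^{-k}$. Algorithm 1 does this for a sequence of values of $k$ and estimates the energy lost at each removal separately.

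---

**Algorithm 1** (bias-corrected captured energy)

**Input:** the snapshots and weights, the dimension $r$, and a number $\sigma>0$ with $\gamma/m_0\le\sigma^2$.

**Setup.** If $r\le4$, return $S_r^{\rm mf}$. Otherwise rescale all snapshots, and $\sigma$ with the operators, so that $3200(L+1)\sigma^2=1$. Put $n_\ell=\lfloor|I_\ell|/5\rfloor$ and $\tilde A_\ell=|I_\ell|A_\ell/n_\ell$. From each $I_\ell$, take disjoint batches 1, 2, 3 of size $n_\ell$ and a further batch 4 of size $2n_\ell$. Set

$$
J=\lceil\log_2(r\log^2r)\rceil,\qquad w_k=160\cdot2^{-k},\qquad h_k=\sqrt{\frac{4w_k}{\log r}},\qquad s=\frac{60}{\sqrt{r\log r}}.
$$

**Step 1: centering.** Let $\bar A_\ell$ be the average of $\tilde A_\ell$ over batch 1. Let $B_\ell$ be its spectral truncation to the $L+1$ eigenvalues of largest modulus. Put $X_\ell(\theta)=\tilde A_\ell(\theta)-B_\ell$ and $B=\sum_\ell n_\ell B_\ell$.

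**Step 2: noisy directions.** Let $\widehat W$ be the sum of $X_\ell(\theta_i)^2$ over batch 2 of every $I_\ell$. For $0\le k\le J$, let $Q_k$ project onto the orthogonal complement of the first $2^k-1$ eigenvectors of $\widehat W$, taken in order of decreasing eigenvalue.

**Step 3: remainder.** Let $\widehat{\mathcal C}$ be $B$ plus the sum of $X_\ell(\theta_i)$ over batch 3 of every $I_\ell$.

**Step 4: products.** Draw independent $p_\ell\sim\mathrm{Poisson}(n_\ell)$. If some $p_\ell>2n_\ell$, return $S_r^{\rm mf}$. Otherwise take the first $p_\ell$ operators $X_\ell(\theta_i)$ from batch 4 of each $I_\ell$, and give them independent uniform times in $[0,1]$. Let $\widehat G_k$ be (7) computed from $Q_kBQ_k$ and the operators $Q_kX_\ell(\theta_i)Q_k$.

**Step 5: threshold.** Compute $\tilde S=\inf_{z\ge s}\widehat F(z)$, where

$$
\widehat F(z)=rz+\operatorname{tr}\big(Q_J\widehat{\mathcal C}Q_J+s-z\big)_++\sum_{k=0}^{J-1}\big[\widehat G_k(h_k,z)-\widehat G_{k+1}(h_k,z)\big].\tag{8}
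$$

**Return** the point nearest to $\tilde S$ in the interval $S_r^{\rm mf}\pm\sqrt{r\log r}$. Every returned value is converted to the original units and denoted by $\widehat S_r$.

---

### 3.4 Computational cost

Algorithm 1 needs no model evaluations beyond those of MFPOD, and all of its linear algebra takes place in the span of the snapshots. The added work consists of $\mathcal O(\log r)$ matrix products per frequency, the integrals (7), and a scalar minimization. We regard these operations as exact and have not optimized the constants.

## 4 Analysis

We first give the upper bound, in terms of the same variance $\gamma/m_0$ that appears in (2). We then show that it cannot be improved and that MFPOD does not attain it.

**Theorem 1.** *In the setting of Section 2.1, let $r\ge1$ and $\sigma>0$ satisfy*

$$
m_0\ge r,\qquad \frac{\gamma}{m_0}\le\sigma^2,\qquad \|A_\ell(\theta)-\mathbb EA_\ell\|_{\rm HS}^2\le\frac{\sigma^2}{r\log^3(er)}\quad\text{a.s. for }0\le\ell\le L.\tag{9}
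$$

*Then the output of Algorithm 1 satisfies*

$$
\mathbb E\big(\widehat S_r-S_r^*\big)^2\lesssim\frac{r\,\sigma^2}{\log(er)}.
$$

*Proof.* See Appendix A. ∎

For bounded models, the number $\beta=\max_\ell\operatorname{ess\,sup}\,m_0\|A_\ell-\mathbb EA_\ell\|_{\rm HS}$ is finite and independent of $m_0$. If $\gamma>0$, condition (9) holds with $\sigma^2=\gamma/m_0$ as soon as $m_0\ge\max\{1,\beta^2/\gamma\}\,r\log^3(er)$. Up to a constant, Theorem 1 then gives the guarantee that (2) would give for a sampling budget larger by the factor $\log(er)$.

The next result applies to every function of the data, including those that choose the weights adaptively.

**Theorem 2.** *If $m_0\ge r\log(er)$, then every estimator $\widehat S$ computed from the parameters and snapshots of Section 2.1, possibly with additional randomness, satisfies*

$$
\sup_{\mathcal M(\varepsilon)}\mathbb E\big(\widehat S-S_r^*\big)^2\gtrsim\frac{r\,\nu}{\log(er)}.
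$$

*Proof.* See Appendix A. ∎

For MFPOD, the bias alone is larger than this limit.

**Proposition 1.** *If $m_0\ge r$, then for all deterministic weights $\alpha_1,\dots,\alpha_L$,*

$$
\sup_{\mathcal M(\varepsilon)}\big(\mathbb ES_r^{\rm mf}-S_r^*\big)\ge\frac18\sqrt{\frac{r\,\nu}{L+1}}.
$$

*The same bound holds after the nonnegativity correction [2, eq. (20)].*

*Proof.* See Appendix A. ∎

Suppose now that $m_0\ge r\log^3(er)$. By (4), every member of $\mathcal M(\varepsilon)$ satisfies (9) with unit weights and $\sigma^2=256(L+1)^2\nu$. Combining the three results with (2) and (4) gives the two worst-case errors.

**Corollary 1.** *If $m_0\ge r\log^3(er)$, then*

$$
\inf_{\widehat S}\sup_{\mathcal M(\varepsilon)}\mathbb E\big(\widehat S-S_r^*\big)^2\asymp\frac{r\,\nu}{\log(er)},
\qquad
\inf_{\alpha\in\mathbb R^L}\sup_{\mathcal M(\varepsilon)}\mathbb E\big(S_r^{\rm mf}-S_r^*\big)^2\asymp r\,\nu.
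$$

**Remark 1.** Theorems 1 and 2 also hold for the smallest attainable projection error $\operatorname{tr}\mathcal C-S_r^*$. For the upper bound, two independent copies of $A_\ell$ differ by an operator of rank at most $2L+2$. Hence $\operatorname{tr}\mathcal C_{\rm mf}$ estimates $\operatorname{tr}\mathcal C$ with variance at most $(2L+2)\gamma/m_0$. For the lower bound, $\operatorname{tr}\mathcal C$ converges to a known constant in the construction that proves Theorem 2.

## 5 Worst-case example

Both lower bounds come from one family of hierarchies in dimension $2r$. Choose $\ell$ to maximize $\varepsilon_{\ell+1}^2/m_\ell$, and abbreviate $\epsilon=\varepsilon_{\ell+1}$ and $m=m_\ell$. Then $\epsilon^2/m\ge\nu/(L+1)$.

Partition $[0,1]$ into $2r$ intervals $\Theta_{j,\pm}$, $1\le j\le r$, of equal length, and choose orthonormal vectors $e_{j,\pm}$. For a measurable $\xi:[0,1]\to\{-1,1\}$ and $\theta\in\Theta_{j,\pm}$, define

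$$
u_k(\theta)=\begin{cases}\tfrac12\big(1\pm\epsilon\,\xi(\theta)\big)\,e_{j,\pm},&0\le k\le\ell,\\[2pt] \tfrac12\,e_{j,\pm},&\ell<k\le L.\end{cases}\tag{10}
$$

This hierarchy belongs to $\mathcal M(\varepsilon)$. The data are determined by the parameters and the $m$ signs $\xi(\theta_1),\dots,\xi(\theta_m)$.

The operator $\mathcal C$ is diagonal, with entries $(1+\epsilon^2\pm2\epsilon\bar\xi_{j,\pm})/(8r)$, where $\bar\xi_{j,\pm}$ is the average of $\xi$ over $\Theta_{j,\pm}$. If both averages in pair $j$ equal $\eta x_j$, with $\eta\in[0,1]$ and $x_j\in[-1,1]$, then $\operatorname{tr}\mathcal C=(1+\epsilon^2)/4$ and the captured energy is

$$
\Phi(x)=\frac{1+\epsilon^2}{8}+\frac{\epsilon\eta}{4r}\sum_{j=1}^r|x_j|.\tag{11}
$$

The models above level $\ell$ reproduce every mode exactly, but they cannot tell which member of a pair carries more energy. MFPOD selects the modes favored by the noise, and the resulting $r$ errors add up. A better estimator can remove part of this bias. The obstacle to removing more is that, for $\eta^2$ a small multiple of $r\log(er)/m$, the data cannot distinguish distributions of the $x_j$ whose first $\mathcal O(\log r)$ moments agree.

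## 6 Conclusion

For bounded models, nested i.i.d. sampling, and $m_0\ge r\log^3(er)$, the worst-case MSE of the MFPOD eigenvalue sum can be improved by a factor of order $\log r$ and by no more. No fixed choice of control variate weights achieves the improvement, while a bias correction of the same snapshots does.

Our bounds do not determine the rate for smaller $m_0$, which includes the few-snapshot regime of the experiments in [2]. The lower bound also does not cover algorithms that use the low-fidelity models to choose the high-fidelity parameters. Both cases remain open here.

## A Proofs

We prove Lemma 1 and Theorem 1 first, and then the two lower bounds.

### Proof of Lemma 1

*Moments of the product.* Expand $Y(t)$ over subsets of the Poisson points. By the multivariate Mecke formula [11, Theorem 4.4], the subsets of size $j$ contribute the mean

$$
(\mathrm it)^j\int_{0<\tau_1<\dots<\tau_j<1}e^{\mathrm it\tau_1B}(M-B)\,e^{\mathrm it(\tau_2-\tau_1)B}\cdots(M-B)\,e^{\mathrm it(1-\tau_j)B}\,d\tau.
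$$

These are the terms of the Dyson series of $e^{\mathrm itM}$, so $\mathbb EY(t)=e^{\mathrm itM}$. The expansion of $Y(t)-I$ is dominated in trace norm by $e^{|t|\|B\|_1}\prod_i(1+|t|\|X_i\|_1)$, which has moments of all orders. This justifies exchanging sums, traces, and expectations.

For self-adjoint $X$ we have $\|(I+\mathrm itX)v\|^2=\|v\|^2+t^2\|Xv\|^2$. Given $p$ and the times, the $X_i$ are i.i.d. with law $\Lambda/|\Lambda|$, where $|\Lambda|$ is the total mass. The other factors of $Y(t)$ are unitary. Applying the factors one at a time to a unit vector $v$ gives

$$
\mathbb E\|Y(t)v\|^2\le\mathbb E\big(1+t^2w/|\Lambda|\big)^p=e^{t^2w}.
$$

Since the mean $e^{\mathrm itM}v$ has norm one,

$$
\mathbb E\big\|(Y(t)-e^{\mathrm itM})v\big\|^2\le e^{t^2w}-1.\tag{12}
$$

*Nonlinear part of the trace.* Consider the centered variable

$$
Z(t)=\operatorname{tr}\big(Y(t)-e^{\mathrm itM}\big)-\mathrm it\operatorname{tr}\big(e^{\mathrm itM}(\widehat M-M)\big).
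$$

The Poincaré inequality [11, Theorem 18.7] bounds the variance of a square-integrable Poisson functional by the expected squared change caused by adding one point, integrated against the intensity. We apply it to the real and imaginary parts of $Z(t)$.

Write $Y(t)=Y_-Y_+$, where the factors correspond to the time intervals $[0,\tau]$ and $(\tau,1]$. Adding the point $(\tau,X)$ changes $Z(t)$ by

$$
\mathrm it\operatorname{tr}\big(X(Y_+Y_--e^{\mathrm itM})\big).
$$

The process is invariant under cyclic shifts of time, so $Y_+Y_-$ has the law of $Y(t)$. Expand $X$ in its eigenbasis and apply Minkowski's inequality and (12). The change then has $L^2$ norm at most $|t|\,\|X\|_1(e^{t^2w}-1)^{1/2}$. Therefore

$$
\mathbb E|Z(t)|^2\le t^2\big(e^{t^2w}-1\big)\le t^4w\,e^{t^2w}.\tag{13}
$$

Equation (6), its derivative, and (7) give the identity

$$
\widehat G(h,z)-\operatorname{tr}g_{h,z}(M)=\operatorname{tr}\big(g_{h,z}'(M)(\widehat M-M)\big)-\operatorname{Re}\int_{-1/h}^{1/h}a_{h,z}(t)\frac{Z(t)}{t^2}\,dt.\tag{14}
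$$

We have $|a_{h,z}|\lesssim1$ uniformly in $z$. By (13), the supremum over $z$ of the modulus of the integral has $L^2$ norm $\lesssim(\sqrt w/h)\,e^{w/(2h^2)}\le e^{w/h^2}$.

*Linear part.* Let $P_x$ be the spectral projection of $M$ for the interval $(x,\infty)$. Then $g_{h,z}'(M)=\int\varphi(y)P_{z+hy}\,dy$. It therefore suffices to bound $\sup_x|\operatorname{tr}(P_x(\widehat M-M))|$ in $L^2$ by a constant.

Split $X=X^+-X^-$ into positive and negative parts. Give each Poisson point an independent real mark $\zeta_i$ with

$$
\mathbb P(\zeta_i>x\mid X_i)=\frac{\operatorname{tr}(P_xX_i^+)}{\operatorname{tr}X_i^+},
$$

the mark being arbitrary if $X_i^+=0$. Let $U(x)$ be $\sum_i\operatorname{tr}(X_i^+)\mathbf 1\{\zeta_i>x\}$ minus its mean. As $x$ decreases, $U$ has independent centered increments, and $\mathbb EU(x)^2\le\int\|X\|_1^2d\Lambda\le1$. Doob's inequality gives $\mathbb E\sup_xU(x)^2\le4$.

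Averaging over the marks turns $U(x)$ into the centered version of $\sum_i\operatorname{tr}(P_xX_i^+)$, and Jensen's inequality preserves the bound. The same argument applies to $X^-$. The required $L^2$ norm is thus at most $4$, and (14) proves the lemma. ∎

### Proof of Theorem 1

For $r\le4$ the claim follows from (2). Let $r\ge5$, and use the normalization of Algorithm 1. We must show that the MSE is $\lesssim r/\log r$. Put

$$
b=(r\log^3r)^{-1/2},\qquad R=2^J\in[r\log^2r,\,2r\log^2r].
$$

We use the following form of the matrix Bernstein inequality. Let $T_i$ be finitely many independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose $\|T_i\|\le b'$, $\|\sum_i\mathbb ET_i^2\|\le v$, and $\operatorname{tr}\sum_i\mathbb ET_i^2\le Rv$. Then, for $x\ge1$,

$$
\mathbb P\Big(\Big\|\sum_iT_i\Big\|>2\sqrt{vx}+2b'x\Big)\le16Re^{-x}.\tag{15}
$$

For matrices, apply [18, Theorem 7.7.1] to $\pm\sum_iT_i$, after adding a rank-one term to the variance so that its norm is $v$ and its trace is at most $(R+1)v$. The operator case follows by compression to increasing finite-dimensional subspaces. We always take $x=3\log r$, so the right side of (15) is $\lesssim1/r$.

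*Centering.* We have $|I_\ell|/n_\ell\le10$, $n_\ell\ge r/10$, and $\sum_\ell n_\ell\mathbb E\tilde A_\ell=\mathcal C$. The operator $B_\ell$ is a best Hilbert–Schmidt approximation of $\bar A_\ell$ of rank at most $L+1$, and $\tilde A_\ell(\theta)$ is a competitor. Hence $\|X_\ell(\theta)\|_{\rm HS}\le2\|\tilde A_\ell(\theta)-\bar A_\ell\|_{\rm HS}$. Since $X_\ell(\theta)$ has rank at most $2L+2$,

$$
\|X_\ell(\theta)\|_1^2\le16(L+1)\Big(\|\tilde A_\ell(\theta)-\mathbb E\tilde A_\ell\|_{\rm HS}^2+\|\bar A_\ell-\mathbb E\tilde A_\ell\|_{\rm HS}^2\Big).
$$

By (9), each term in the parentheses is at most $100\sigma^2b^2$ almost surely. By (1),

$$
\sum_\ell n_\ell\,\mathbb E\|\tilde A_\ell-\mathbb E\tilde A_\ell\|_{\rm HS}^2\le10\sigma^2.
$$

It follows that $\sum_\ell n_\ell\|\bar A_\ell-\mathbb E\tilde A_\ell\|_{\rm HS}^2$ has mean at most $100\sigma^2/r$. This sum is thus at most $10\sigma^2$ except with probability $10/r$.

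Condition on such an outcome of batch 1, and let $\Lambda=\sum_\ell n_\ell\operatorname{Law}(X_\ell(\theta))$. Then

$$
\mathcal C=B+\int X\,d\Lambda,\qquad\int\|X\|_1^2\,d\Lambda\le1,\qquad\|X\|_1\le b\quad\Lambda\text{-a.e.}\tag{16}
$$

*Noisy directions.* Let $W=\int X^2d\Lambda$, which is the mean of $\widehat W$. By (16), $\operatorname{tr}\widehat W$ has mean at most $1$ and variance at most $b^2$. Except with probability $b^2$, we therefore have $\operatorname{tr}\widehat W\le2$, and so $\|Q_k\widehat WQ_k\|\le2\cdot2^{-k}$.

Put $\lambda=150/R$ and $V=(W+\lambda I)^{-1/2}$. The independent summands of $V\widehat WV$ are positive and have norm at most $b'=b^2/\lambda\le1/(75\log r)$. Their centered versions also have norm at most $b'$. Their total variance is bounded by $b'VWV$, which has norm at most $b'$ and trace at most $Rb'$. By (15), except with probability $\lesssim1/r$,

$$
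\|V(\widehat W-W)V\|\le\tfrac25+\tfrac2{25}<\tfrac12.
$$

This implies $W\preceq2\widehat W+\lambda I$. Consequently,

$$
\Big\|\int(Q_kXQ_k)^2d\Lambda\Big\|\le\|Q_kWQ_k\|\le w_k,\qquad0\le k\le J.\tag{17}
$$

Condition also on an outcome of batch 2 for which (17) holds, and write $\mathcal C_k=Q_k\mathcal CQ_k$. Thus $\mathcal C_0=\mathcal C$.

*Remainder.* Apply (15) to the compressed and centered summands of batch 3, with $v=w_J$ and $b'=2b$. Except with probability $\lesssim1/r$,

$$
\|Q_J\widehat{\mathcal C}Q_J-\mathcal C_J\|\le\frac{2\sqrt{480}+12}{\sqrt{r\log r}}\le s.\tag{18}
$$

*Products.* For the analysis, extend batch 4 of each $I_\ell$ to an infinite i.i.d. sequence and omit the early return in Step 4. This changes the algorithm with probability at most $\sum_\ell1/n_\ell\lesssim1/r$. The selected operators and their times now form a Poisson process with intensity $d\tau\otimes\Lambda$.

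Let $F(z)$ be (8) with each $\widehat G_k(h,z)$ replaced by $\operatorname{tr}g_{h,z}(\mathcal C_k)$. Since $w_{k+1}\le w_k$ and $e^{w_k/h_k^2}=r^{1/4}$, Lemma 1 bounds the $L^2$ norm of $\sup_{z\ge s}|\widehat F(z)-F(z)|$ by a multiple of $Jr^{1/4}$. Hence, except with probability $\lesssim r^{-1/2}\log^3r$,

$$
\sup_{z\ge s}|\widehat F(z)-F(z)|\le\sqrt{r/\log r}.\tag{19}
$$

*Smoothing error.* We claim that (18) implies

$$
0\le\inf_{z\ge s}F(z)-S_r^*\lesssim\sqrt{r/\log r}.\tag{20}
$$

For $x>0$, let $N_k(x)$ be the number of eigenvalues of $\mathcal C_k$ that exceed $x$. The range of $Q_{k+1}$ has codimension $2^k$ in the range of $Q_k$. The min–max principle gives

$$
0\le N_k(x)-N_{k+1}(x)\le\min\{2^k,N_0(x)\}.\tag{21}
$$

For Lipschitz $g$ with $g(0)=0$, we have $\operatorname{tr}g(\mathcal C_k)=\int_0^\infty g'(x)N_k(x)\,dx$. Telescoping therefore yields

$$
F(z)=rz+\operatorname{tr}(\mathcal C-z)_++\sum_{k=0}^{J}E_k(z),
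$$

where

$$
\begin{aligned}
E_k(z)&=\int_0^\infty\Big[\psi\Big(\frac{x-z}{h_k}\Big)-\mathbf 1\{x>z\}\Big]\big(N_k(x)-N_{k+1}(x)\big)\,dx,\qquad k<J,\\
E_J(z)&=\operatorname{tr}\big(Q_J\widehat{\mathcal C}Q_J+s-z\big)_+-\operatorname{tr}(\mathcal C_J-z)_+.
\end{aligned}
$$

For $k<J$, (5) and (21) show that $E_k(z)\ge0$. Weyl's inequality and (18) show that $E_J(z)\ge0$. With (3), this proves the left inequality of (20).

For the right inequality, take $z^*=\lambda_{r+1}^*+2s$. Then $rz^*+\operatorname{tr}(\mathcal C-z^*)_+\le S_r^*+2rs$. For $x>\lambda_{r+1}^*$ we have $N_J(x)\le N_0(x)\le r$, so

$$
E_J(z^*)\le\operatorname{tr}(\mathcal C_J-\lambda_{r+1}^*)_+-\operatorname{tr}(\mathcal C_J-z^*)_+\le2rs.
$$

If $2^k\le r$, then (5) and (21) give

$$
E_k(z^*)\lesssim2^kh_k\asymp\sqrt{2^k/\log r}.
$$

If $2^k>r$ and $k<J$, split the integral at $\lambda_{r+1}^*$. Above this point, (21) is at most $r$. Below it, (21) is at most $2^k$ and $z^*-x\ge2s$. Thus

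$$
E_k(z^*)\lesssim rh_k+2^k\int_{2s}^\infty\Big(\frac{h_k}{y}\Big)^4dy\lesssim\sqrt{\frac r{\log r}}\left(\sqrt{\frac r{2^k}}+\frac r{2^k}\right).
$$

Both ranges of $k$ give geometric sums of order $\sqrt{r/\log r}$, and $rs$ has the same order. This proves (20).

*Mean squared error.* By (19) and (20), outside an event of probability $\lesssim r^{-1/2}\log^3r$, the algorithm reaches Step 5 and $|\tilde S-S_r^*|\lesssim\sqrt{r/\log r}$.

Put $\Delta=\sqrt{r\log r}$ and $\Gamma=(|S_r^{\rm mf}-S_r^*|-\Delta)_+$. Projection onto an interval is nonexpansive. Hence $|\widehat S_r-S_r^*|\le|\tilde S-S_r^*|+\Gamma$ whenever Step 5 is reached. In all cases, $|\widehat S_r-S_r^*|\le2\Delta+\Gamma$.

Independent centered vectors $T_i$ in a Hilbert space satisfy

$$
\mathbb E\Big\|\sum_iT_i\Big\|^4\le\sum_i\mathbb E\|T_i\|^4+3\Big(\sum_i\mathbb E\|T_i\|^2\Big)^2.
$$

With (9), this gives $\mathbb E\|\mathcal C_{\rm mf}-\mathcal C\|_{\rm HS}^4\le4\sigma^4$. By (2), $\mathbb E\Gamma^2\le\mathbb E|S_r^{\rm mf}-S_r^*|^4/\Delta^2\lesssim r/\log r$. Altogether,

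$$
\mathbb E(\widehat S_r-S_r^*)^2\lesssim\frac r{\log r}+\Delta^2r^{-1/2}\log^3r\lesssim\frac r{\log r}.
$$

Undoing the normalization proves the theorem. ∎

### Proof of Theorem 2

*Reduction to independent signs.* We use the family (10). Since $S_r^*\in[0,1]$, we may assume $\widehat S\in[0,1]$. Draw $x\in[-1,1]^r$ from a prior. Divide every $\Theta_{j,\pm}$ into $N$ equal cells, and let $\xi$ be an independent sign with mean $\eta x_j$ on each cell. Every realization belongs to $\mathcal M(\varepsilon)$.

As $N\to\infty$, we have $S_r^*-\Phi(x)\to0$ in $L^2$, and the probability that two of $\theta_1,\dots,\theta_m$ share a cell tends to zero. The Bayes risk of $\widehat S$ therefore converges to its risk for estimating $\Phi(x)$ in the following limit experiment. One observes the parameters and $m$ conditionally independent signs $\xi_i$, where $\xi_i$ has mean $\eta x_j$ if $\theta_i\in\Theta_{j,+}\cup\Theta_{j,-}$. It suffices to bound the risk in this experiment.

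*Two priors.* Let $d$ be the smallest even integer with $2^d\ge8r$, and set

$$
\eta^2=\frac{d\,r}{4e\,m}.
$$

Since $d\le5\log(er)$ and $m\ge r\log(er)$, we have $\eta\le1$.

By [6, Lemma 1], there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $d$ and with

$$
\int|y|\,d\pi_1-\int|y|\,d\pi_0=2\delta_d.
$$

Here $\delta_d$ is the error of best uniform approximation of $|y|$ on $[-1,1]$ by polynomials of degree at most $d$. Bernstein's theorem, also recalled in [6], gives $\delta_d\gtrsim1/d$. Under prior $a\in\{0,1\}$, let the $x_j$ be i.i.d. with law $\pi_a$, and let $\mathbb P_a$ be the resulting law of the data.

*Distance between the two laws.* Condition on the parameters, whose law is the same under both priors. Let $k_j$ be the number of indices $i\le m$ with $\theta_i$ in pair $j$. The signs of different pairs are independent. Relative to the uniform law, the signs of pair $j$ have density

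$$
\int\prod_i(1+\eta y\xi_i)\,d\pi_a(y)=\sum_T\eta^{|T|}\Big(\int y^{|T|}d\pi_a\Big)\prod_{i\in T}\xi_i,
$$

where $T$ runs over subsets of the $k_j$ indices. The products of signs are orthonormal, and the terms with $|T|\le d$ agree for $a=0,1$. By the Cauchy–Schwarz inequality, the squared total variation distance for pair $j$ is at most $\sum_{n>d}\binom{k_j}{n}\eta^{2n}$.

Since $k_j\sim\mathrm{Binomial}(m,1/r)$, we have $\mathbb E\binom{k_j}n=\binom mnr^{-n}\le(em/(rn))^n$. Summing over the pairs and using Jensen's inequality gives

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le r\Big(\sum_{n>d}4^{-n}\Big)^{1/2}\le r\,2^{-d}\le\frac18.
$$

*Separation.* By (11), the prior means of $\Phi(x)$ differ by $\Delta'=\epsilon\eta\delta_d/2$, and both variances are at most $\epsilon^2\eta^2/(16r)$. Under either prior, $\Phi(x)$ is farther than $\Delta'/4$ from its mean with probability at most $4/(r\delta_d^2)$. This is at most $1/8$ once $r$ exceeds an absolute constant $r_1$.

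Consider the test that compares $\widehat S$ with the midpoint of the two means. Its two error probabilities sum to at least $7/8$. Under one of the priors, therefore, $|\widehat S-\Phi(x)|\ge\Delta'/4$ with probability at least $5/16$. For $r>r_1$, the risk is at least a constant multiple of

$$
(\Delta')^2\gtrsim\frac{\epsilon^2r}{m\,d}\gtrsim\frac{r\,\nu}{\log(er)}.
$$

For $r\le r_1$, compare $x=(0,\dots,0)$ with $x=(1,\dots,1)$ and take $\eta=1/(2\sqrt m)$. The total variation distance is at most $\frac12((1+\eta^2)^m-1)^{1/2}<\frac12$, while the values of $\Phi$ differ by $\epsilon\eta/4$. The risk is thus $\gtrsim\epsilon^2/m$, which proves the claim for these $r$. ∎

### Proof of Proposition 1

Take $x=0$ in the preceding construction. For fixed weights, $S_r^{\rm mf}$ is a bounded function of the data, so we may again work in the limit experiment. There the $\xi_i$ are fair signs independent of the parameters.

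The operator $\mathcal C_{\rm mf}$ is diagonal. The difference of its two entries in pair $j$ has the form

$$
\delta_j'=f_j+\frac\epsilon2\sum_{i=1}^m\omega_i\chi_{ij},\qquad\chi_{ij}=\xi_i\,\mathbf 1\{\theta_i\in\Theta_{j,+}\cup\Theta_{j,-}\}.
$$

Here $f_j$ depends only on the parameters, and

$$
\omega_i=\frac{\mathbf 1\{i\le m_0\}}{m_0}+\sum_{k=1}^{\ell}\alpha_k\Big(\frac{\mathbf 1\{i\le m_k\}}{m_k}-\frac{\mathbf 1\{i\le m_{k-1}\}}{m_{k-1}}\Big),\qquad\sum_{i=1}^m\omega_i=1.
$$

Selecting the larger entry of each pair shows that $S_r^{\rm mf}\ge\frac12\operatorname{tr}\mathcal C_{\rm mf}+\frac12\sum_j|\delta_j'|$. The first term has mean $\Phi(0)$.

By the symmetry of the signs, deleting $f_j$ does not increase $\mathbb E|\delta_j'|$. For fixed $j$, the $\chi_{ij}$ are i.i.d. Averaging over permutations of the $\omega_i$ and using convexity therefore gives

$$
\mathbb E|\delta_j'|\ge\frac\epsilon{2m}\,\mathbb E|\Xi_j|,\qquad\Xi_j=\sum_{i=1}^m\chi_{ij}.
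$$

We have $\mathbb E\Xi_j^2=m/r\ge1$ and $\mathbb E\Xi_j^4\le m/r+3(m/r)^2\le4(m/r)^2$. Hölder's inequality yields

$$
\mathbb E|\Xi_j|\ge\frac{(\mathbb E\Xi_j^2)^{3/2}}{(\mathbb E\Xi_j^4)^{1/2}}\ge\frac12\sqrt{\frac mr}.
$$

Consequently,

$$
\mathbb ES_r^{\rm mf}-\Phi(0)\ge\frac\epsilon8\sqrt{\frac rm}\ge\frac18\sqrt{\frac{r\,\nu}{L+1}}.
$$

The left side is a limit of averages of the bias over members of $\mathcal M(\varepsilon)$, so the supremum of the bias is at least as large. The correction [2, eq. (20)] never decreases an eigenvalue, and hence never decreases the sum of the $r$ largest ones. ∎
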